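# Sharp Detection Threshold for the Commutator of two Data Matrices with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,X_2$ be real $p\times n$ matrices whose columns form $n$ i.i.d. centered pairs with an arbitrary nonsingular joint covariance, and let $p/n\to c\in(0,\infty)$. We determine when a nonzero mean of the commutator $S_n^-=n^{-1}(X_1X_2^T-X_2X_1^T)$ can be detected if the covariance is entirely unknown. The signal strength $r\in[0,1)$ is the operator norm of $\mathbb ES_n^-$ after whitening by the sum of the two population covariances. We assume a moment bound for quadratic forms, which holds in linear models with $4+\eta$ moments. For $c<1$ and $r_0>\sqrt{c/(2-c)}$, we construct a test of $r=0$ against $r\ge r_0$ whose two errors vanish uniformly over all covariances. If $r_0$ is below this threshold, or if $c\ge1$ and $r_0<1$, no such test exists, even for Gaussian data. We also show that, when $c<2$ and $\mathbb ES_n^-$ has rank $o(p)$, a data-driven normalization of $S_n^-$ has a Kesten–McKay limiting spectral distribution that depends on $c$ alone.

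## 1. Introduction

The laws of Marčenko and Pastur [17] and Wachter [24] describe the eigenvalues that noise produces in high-dimensional data. For inference, the next question is how strong a signal must be to stand out from this noise. After the work of Baik, Ben Arous and Péché [3], eigenvalue thresholds were found for Fisher matrices [19] and for canonical correlations [5]. Johnstone and Onatski [15] obtained the power envelopes of invariant tests below these thresholds. Du, Hu and Lepsveridze [10] recently found optimal spectral methods for two-view models with isotropic noise. In all these problems the null covariance is known, or a change of coordinates reduces it to the identity.

The spectrum of a commutator of free variables was described by Nica and Speicher [20]. Hazarika and Paul [14] studied the commutator and the anti-commutator of two data matrices,
$$S_n^{\pm}=n^{-1}(X_1X_2^T\pm X_2X_1^T).$$
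They derived the limiting spectral distribution (LSD) for independent samples with commuting covariances, and used it to propose a test for paired data. Their limit depends on the population spectrum, which their test has to estimate when it is unknown.

This paper concerns inference on the quantity that the commutator estimates. If $\Sigma_{kl}$ are the covariance blocks of a pair $(x,y)$, then $\mathbb ES_n^-=\Sigma_{12}-\Sigma_{21}$. This population commutator vanishes in the independent and equi-correlated models of [14]. It also vanishes when $x$ and $y$ are two states of a time-reversible process. We measure its size by
$$r=\big\|(\Sigma_{11}+\Sigma_{22})^{-1/2}(\Sigma_{12}-\Sigma_{21})(\Sigma_{11}+\Sigma_{22})^{-1/2}\big\|. \tag{1.1}$$
The hypothesis $r=0$ leaves three symmetric matrices unspecified. They need not commute, and no change of coordinates removes them. The usual reduction to a single null distribution is therefore unavailable.

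Our main result is that this problem nevertheless has a sharp minimax threshold. For i.i.d. pairs that satisfy a moment condition, and $p/n\to c<1$, the threshold is
$$r_c=\sqrt{\frac{c}{2-c}}.$$
Above it, an explicit test is consistent uniformly over all nonsingular covariances, with no restriction on the rank of the signal. Below it, no test is uniformly consistent, whether invariant or not. For $c\ge1$, no fixed signal strength can be detected uniformly. We know of no earlier sharp threshold for this hypothesis.

A second result removes the population spectrum from the LSD. For $c<2$ and a population commutator of rank $o(p)$, we normalize $S_n^-$ by a $p\times p$ and a $2\times2$ matrix, both computed from the data. The resulting limit is explicit and depends only on $c$.

Several ideas are borrowed. Adding one observation at a time while controlling a resolvent follows the barrier method [6, 9, 23], which we adapt to indefinite updates. The statistic $\hat P$ below is a bias correction in the spirit of G-estimation [18]. The lower bound uses a conditional second moment, as in [21]. It also uses the strategy of Giri, Kiefer and Stein [13], which is to reduce by the triangular group and then choose a prior that restores the lost symmetry.

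Section 2 gives the model, and Section 3 the two main tools. The main result is Theorem 4.1. Section 5 treats the LSD, Section 6 the anti-commutator, and Section 7 time reversibility. The longer proofs are in the appendices.

## 2. Model and preliminaries

**Notations:** $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are the operator, Frobenius and nuclear norms, and $\preceq$ is the positive semi-definite order. "Bounded" means bounded uniformly in $n$, and "w.h.p." means with probability tending to one. Matrix terms $o(1)$ are small in operator norm. The constant $C$ does not depend on $n$ and may change between lines.

Let $x_j,y_j\in\mathbb R^p$ be the $j$th columns of $X_1,X_2$, and let $Y_j=[x_j:y_j]\in\mathbb R^{p\times2}$. The law of $Y_j$ may depend on $n$. We use two conditions.

- **T1:** $c_n:=p/n\to c\in(0,\infty)$.
- **T2:** The $Y_j$ are i.i.d. and centered, and $\operatorname{vec}Y_1$ has a nonsingular covariance $\boldsymbol\Sigma=(\Sigma_{kl})_{k,l=1,2}$. For fixed $q>2$ and $\kappa<\infty$, the vector $z=\boldsymbol\Sigma^{-1/2}\operatorname{vec}Y_1$ satisfies
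$$\mathbb E|z^TAz-\operatorname{tr}A|^q\le\kappa\|A\|_F^q\qquad\text{for all }A\in\mathbb R^{2p\times 2p}.$$

**Remark 2.1.** By [2, Lemma B.26], the moment bound holds when $\operatorname{vec}Y_1$ is a linear image of independent standardized variables with bounded moments of order $2q$. No bound is placed on the eigenvalues of $\boldsymbol\Sigma$. The conditions of [14] are weaker in other respects: they allow complex, non-identically distributed entries with $2+\eta$ moments.

**Definition 2.1.** For $\Theta\in\mathbb C^{2\times2}$, the population and sample *pencils* are
$$\Sigma(\Theta)=\mathbb E\,Y_1\Theta Y_1^T,\qquad S(\Theta)=\frac1n\sum_{j=1}^nY_j\Theta Y_j^T.$$
We write $S_{-j}(\Theta)$ for $S(\Theta)$ with the $j$th term omitted. For $A\in\mathbb C^{p\times p}$, define the $2\times2$ matrices
$$H(A)=\frac1n\,\mathbb E\,Y_1^TAY_1,\qquad \hat H(A)=\frac1{n^2}\sum_{j=1}^nY_j^TAY_j.$$
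Thus $H$ is a nonrandom linear map. When $\Sigma(P)$ is invertible, put $h(P)=H(\Sigma(P)^{-1})$.

With $\sigma_-=\begin{pmatrix}0&-i\\ i&0\end{pmatrix}$ we have $S(\sigma_-)=-iS_n^-$.

**Definition 2.2.** For $2\times 2$ matrices $\Theta,k$, whenever the inverses exist, let
$$\Phi(\Theta,k)=\Theta(I+k\Theta)^{-1},\qquad \hat P(\Theta)=\Theta-\Theta\,\hat H\big(S(\Theta)^{-1}\big)\,\Theta.$$
The pair $(\Theta,k)$ is *admissible* if $\Theta$ is Hermitian, $k\succeq0$ and $I+k^{1/2}\Theta k^{1/2}\succ0$.

**Remark 2.2.** Condition T2, the parameter $r$ and the statistic $\hat P$ are unchanged by $Y_j\mapsto LY_j$ for invertible $L$. In Section 3 and in all proofs outside Appendix D we therefore assume
$$\Sigma(I)=\Sigma_{11}+\Sigma_{22}=I_p. \tag{2.1}$$

## 3. Positivity of sample and population pencils

Assume T1, T2 and (2.1). The next two theorems transfer positive definiteness between the pencils. The $2\times2$ arguments may be indefinite.

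**Theorem 3.1. (From population to sample)** Fix $t\in\mathbb R$ and $\delta,\epsilon>0$, and let $P$ be a bounded sequence of nonrandom Hermitian $2\times2$ matrices. Suppose that $\Sigma(P)+tI\succeq\delta I$, and that $h=H((\Sigma(P)+tI)^{-1})$ satisfies $h^{1/2}Ph^{1/2}\preceq(1-\delta)I$. Put
$$\Theta=P(I-hP)^{-1}+\epsilon I.$$
Then $S(\Theta)+tI\succ0$ and $S_{-1}(\Theta)+tI\succ0$ w.h.p.

**Corollary 3.1.** We have $\|S(I)\|\le 2+8c$ w.h.p. If $\limsup\|H(I)\|<1$, in particular if $c<1$, there is $c_0>0$ such that $S(I)\succeq S_{-1}(I)\succeq c_0I$ w.h.p.

*Proof.* Take $P=-2I$, $t=2+8c$ and $\epsilon=1/3$. Then $h\preceq I/4$ for large $n$, so $\Theta\preceq-I$, which gives the first claim. If $\|H(I)\|\le1-\delta$, take $P=I$, $t=-\delta/2$ and $\epsilon=1$. Then $h\preceq(1-\delta/2)I$ and $\Theta\preceq(1+2/\delta)I$, which gives the second. Finally, $\|H(I)\|\le\operatorname{tr}H(I)=c_n$. ∎

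**Theorem 3.2. (From sample to population)** Fix $\delta>0$, and let $\Theta$ be a bounded sequence of nonrandom Hermitian $2\times2$ matrices. Suppose that the event
$$\mathcal A=\{S(\Theta)\succeq\delta I,\ \|S(I)\|\le1/\delta\}$$
has probability at least $\delta$. Then there is a bounded sequence of nonrandom Hermitian matrices $P$ such that $\Sigma(P)\succeq(\delta/2)I$ for large $n$,
$$\mathbf 1_{\mathcal A}\,\big(\hat P(\Theta)-P\big)\to0\ \text{ in probability},\qquad P=\Phi(\Theta,h(P))+o(1).$$
If also $S_{-1}(\Theta)\succeq\delta I$ w.h.p., then $(\Theta,h(P))$ is admissible for large $n$.

Both theorems are proved in Appendix B. They hold equally along subsequences.

## 4. Detection under an arbitrary joint covariance

**Definition 4.1.** Let $\sigma$ be a Hermitian $2\times2$ matrix with eigenvalues $1$ and $-1$. For $0<\epsilon<1$, put
$$r(\sigma)=-\lambda_{\min}\big(\Sigma(I)^{-1}\Sigma(\sigma)\big),$$
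$$\hat r_\epsilon(\sigma)=\min\Big\{\lambda_{\max}\big(\hat P(\Theta)-\sigma\big):\ \Theta=\Theta^*,\ \|\Theta\|\le1/\epsilon,\ S(\Theta)\succeq\epsilon S(I)\Big\}.$$
Set $\hat r_\epsilon(\sigma)=1$ if $S(I)$ is singular.

The minimization is over four real variables. The matrix $\Sigma(\sigma_-)$ is purely imaginary, so its whitened spectrum is symmetric and $r(\sigma_-)$ is the parameter $r$ of (1.1).

Let $\mathcal M_n$ be the set of all laws satisfying T2 with given $q$ and $\kappa$. For $0\le r_0<1$, let $\mathcal G_n(r_0)$ be the set of nonsingular centered Gaussian laws for which $\Sigma_{11}=\Sigma_{22}$, the block $\Sigma_{12}$ is skew-symmetric of rank at most two, and $r=r_0$. Thus $\mathcal G_n(0)$ describes two independent samples with a common covariance.

**Theorem 4.1. Main Theorem:** Suppose T1 holds and $0<r_0<1$.

1. Let $c<1$ and $r_c<s<r_0$. For every sufficiently small $\epsilon$, depending only on $c$ and $s$, the test $\varphi_n=\mathbf 1\{\hat r_\epsilon(\sigma_-)>s\}$ satisfies
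$$\sup_{\mathcal M_n:\ r=0}\mathbb E\varphi_n+\sup_{\mathcal M_n:\ r\ge r_0}\mathbb E(1-\varphi_n)\longrightarrow0.$$
2. Let $c<1$ and $r_0<r_c$, or let $c\ge1$. For every sequence of tests $\varphi_n$,
$$\sup_{\mathcal G_n(0)}\mathbb E\varphi_n\to0\qquad\text{implies}\qquad\inf_{\mathcal G_n(r_0)}\mathbb E\varphi_n\to0.$$

**Remark 4.1.** Part 2 uses much smaller classes than part 1. The worst-case threshold is therefore not raised by unequal covariances, by an unknown symmetric cross-covariance, or by non-Gaussian laws satisfying T2. Part 2 does use covariances with unrestricted condition number. We do not treat the boundary case $r_0=r_c$.

### 4.1. Sketch of the proof

By Theorem 3.2, observing that $S(\Theta)$ is positive definite certifies the same for $\Sigma(\hat P(\Theta))$. If $\hat P(\Theta)\preceq sI+\sigma$, this certifies $r(\sigma)\le s$. Under the null hypothesis we must produce such a certificate for every $s>r_c$.

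Theorem 3.1 supplies a candidate $\Theta$. It works if the equation $P=\Phi(\Theta,h(P))$ is stable at $P=sI+\sigma$. The linearized equation depends on the unknown covariance, but for $s\le 1$ its spectral radius is asymptotically at most $c(1+s^{-2})/2$. This bound is less than one exactly when $s>r_c$.

For part 2, we show that under a suitable prior the data are no more useful for consistent testing than the row space of $[X_1:X_2]$. The likelihood ratio of this subspace, after conditioning on a typical event, has bounded second moment when $r_0<r_c$. The details are in Appendix D.

### 4.2. Estimation of the signal strength

**Theorem 4.2.** Assume T1 with $c<1$, and T2. Fix $\sigma$ as in Definition 4.1 and $\delta\in(0,1)$.

1. For every $\epsilon\in(0,1)$, we have $\hat r_\epsilon(\sigma)\ge r(\sigma)-\delta$ w.h.p.
2. There is $\epsilon_0=\epsilon_0(c,\delta)>0$ such that, if $\epsilon\le\epsilon_0$ and $\operatorname{rank}\Sigma(\sigma)=o(p)$, then $\hat r_\epsilon(\sigma)\le\max\{r(\sigma),r_c\}+\delta$ w.h.p.

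The proof is given in Appendix C. Thus $\hat r_\epsilon$ is an asymptotic upper confidence bound at any rank. For signals of rank $o(p)$ above the threshold, it estimates the strength to any prescribed accuracy.

*Proof of Theorem 4.1(1).* If $r=0$, then $\Sigma(\sigma_-)=0$, and we apply Theorem 4.2(2) with $\delta=s-r_c$. If $r\ge r_0$, we apply Theorem 4.2(1) with $\delta=(r_0-s)/2$. Both hold along every sequence of laws in $\mathcal M_n$, so the convergence is uniform. ∎

## 5. LSD of the normalized commutator

Mixing the two samples by $Y_j\mapsto Y_jB$, with $B$ real and invertible, multiplies the commutator by $\det B$. The shrinkage found in [14, Section 9] is an instance of this. We use this freedom to remove the covariance from the LSD.

**Definition 5.1.** Put $S_B=S(BB^T)$ and
$$R_B=\det(B)\,S_B^{-1/2}S_n^-S_B^{-1/2},\qquad M_B=B^T\hat H(S_B^{-1})B.$$
A possibly random sequence $B_n$ is *balancing* if $M_{B_n}\to(c/2)I$ in probability.

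The matrix $M_B$ is observable and has trace $c_n$. The equation $M_B=(c_n/2)I$ is the likelihood equation of a separable covariance model [11]. We do not assume separability.

**Theorem 5.1.** Assume T1 with $c<2$, T2, and $\operatorname{rank}(\Sigma_{12}-\Sigma_{21})=o(p)$. Then w.h.p. every $S_B$ is invertible, and $\inf_B\|M_B-(c/2)I\|\to0$ in probability. Hence a balancing sequence can be chosen from the data.

For every balancing sequence, the empirical spectral distribution of $-iR_{B_n}$ converges weakly in probability to the Kesten–McKay law
$$\frac{\sqrt{(c(2-c)-\lambda^2)_+}}{\pi c\,(1-\lambda^2)}\,d\lambda+\Big(1-\frac1c\Big)_+(\delta_{-1}+\delta_1). \tag{5.1}$$

The proof is given in Appendix E. It needs neither commutativity, nor independence of the two samples, nor convergence of a population spectrum.

## 6. The case of the anti-commutator matrix

For $\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ we have $S(\sigma)=S_n^+$. For $\sigma=\operatorname{diag}(1,-1)$ we have $\Sigma(\sigma)=\Sigma_{11}-\Sigma_{22}$.

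**Corollary 6.1.** Assume T1 with $c<1$, let $r_c<s<r_0<1$, and let $\sigma$ be either of these matrices. For sufficiently small $\epsilon$, reject when $\max\{\hat r_\epsilon(\sigma),\hat r_\epsilon(-\sigma)\}>s$. Both errors of this test vanish uniformly over $\mathcal M_n$ for the problem
$$\Sigma(\sigma)=0\qquad\text{against}\qquad\big\|\Sigma(I)^{-1/2}\Sigma(\sigma)\Sigma(I)^{-1/2}\big\|\ge r_0.$$

*Proof.* The norm equals $\max\{r(\sigma),r(-\sigma)\}$. Apply Theorem 4.2 to $\sigma$ and $-\sigma$. ∎

**Remark 6.1.** For two independent Gaussian samples of size $n$, a relative covariance spike $\theta$ has eigenvalue threshold $\bar\theta=(c+\sqrt{c(2-c)})/(1-c)$; see [15, 19]. In our scale this is $\bar\theta/(2+\bar\theta)=r_c$. Corollary 6.1 reaches the same threshold when the two samples have an arbitrary unknown cross-covariance. We prove a lower bound only for the commutator.

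## 7. An inference problem for time reversibility

Suppose that $n$ independent copies of a centered stationary $p$-dimensional process are observed at two times, and that the pairs satisfy T2. Reversibility implies $r=0$. For Gaussian pairs, $r=0$ is equivalent to $(x,y)$ and $(y,x)$ having the same law. See [25] for background and [7] for recent methodology.

Every law in $\mathcal G_n(r_0)$ is the two-time law of a stationary Gaussian autoregression, so both parts of Theorem 4.1 apply. Irreversibility of strength $r_0$ can be detected uniformly if
$$\lim\frac np>\frac12\Big(1+\frac1{r_0^2}\Big),$$
and cannot be if the reverse strict inequality holds. Overlapping pairs from a single trajectory are not covered.

## Appendix A. General results

The maps $\Sigma,S,H,\hat H$ are completely positive, and
$$\operatorname{tr}(\Theta H(A))=n^{-1}\operatorname{tr}(A\Sigma(\Theta)).$$
Under (2.1) it follows that
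$$\|\Sigma(\Theta)\|\le\|\Theta\|,\qquad \|H(A)\|\le n^{-1}\|A\|_*,\qquad\|\hat H(A)\|\le c_n\|S(I)\|\,\|A\|. \tag{A.1}$$
Also $\|\boldsymbol\Sigma\|\le2$. Hence T2 gives, for nonrandom complex $A$ of compatible size,
$$\mathbb E\|n^{-1}Y_1^TAY_1-H(A)\|^q\le C(\|A\|_F/n)^q,\qquad\mathbb E\|AY_1\|_F^4\le C\|A\|_F^4. \tag{A.2}$$

Suppose $A$ and $A+n^{-1}Y\Theta Y^T$ have inverses $Q'$ and $Q$. Put $k=n^{-1}Y^TQ'Y$ and $g=n^{-1}Y^TQY$. The identity $Q'-Q=n^{-1}QY\Theta Y^TQ'$ gives
$$(I+k\Theta)^{-1}=I-g\Theta,\qquad QY\Theta=Q'Y\Phi(\Theta,k),\qquad Q=Q'-n^{-1}Q'Y\Phi(\Theta,k)Y^TQ'. \tag{A.3}$$

**Lemma A.1.**

1. If $A\succ0$ and $\Theta$ is Hermitian, then $A+n^{-1}Y\Theta Y^T\succ0$ if and only if $(\Theta,k)$ is admissible, with $k$ as above.
2. Let $(\Theta,h)$ be admissible, $0\preceq k\preceq h$ and $\epsilon>0$. Then $(\Theta,k)$ and $(\Theta+\epsilon I,h)$ are admissible, $\Phi(\Theta,k)\succeq\Phi(\Theta,h)$, and $\Phi(\Theta+\epsilon I,h)\succ\Phi(\Theta,h)$.
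3. If $(\Theta,h)$ is admissible and $h\succ0$, then for every $2\times2$ matrix $K$,
$$\Phi(\Theta,h)\preceq K^*\Theta K+(I-K)^*h^{-1}(I-K).$$

*Proof.* For (1), put $Z=n^{-1/2}A^{-1/2}Y$. The nonzero eigenvalues of $Z\Theta Z^*$ are those of $k\Theta$.

For (2), write $k^{1/2}=Lh^{1/2}$ with $\|L\|\le1$, which gives admissibility of $(\Theta,k)$. That of $(\Theta+\epsilon I,h)$ is clear. The derivative of $\Phi$ in its second argument, in direction $D$, is $-\Phi D\Phi$. The derivative in its first argument, in direction $I$, is $(I+\Theta h)^{-1}(I+h\Theta)^{-1}\succ0$.

Part (3) is the variational formula for parallel sums [1]. Since $\Theta+h^{-1}\succ0$, completing the square in $K$ bounds the right side below by $h^{-1}-h^{-1}(\Theta+h^{-1})^{-1}h^{-1}=\Phi(\Theta,h)$. ∎

## Appendix B. Proofs related to Section 3

### B.1. Proof of Theorem 3.1

Put $\Theta_0=P(I-hP)^{-1}$. Since $I+h\Theta_0=(I-hP)^{-1}$, the pair $(\Theta_0,h)$ is admissible and $\Phi(\Theta_0,h)=P$. The pairs $(P,h)$ lie in a compact set on which this holds. By Lemma A.1(2) and continuity, there is $\beta>0$, independent of $n$, such that
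$$(\Theta,h+3\beta I)\text{ is admissible},\qquad\Phi(\Theta,h+3\beta I)\succeq P+\beta I. \tag{B.1}$$

For $0\le m\le n$, define
$$A_m=\frac1n\sum_{j\le m}Y_j\Theta Y_j^T+\Big(1-\frac mn\Big)\Sigma(P)+tI,\qquad Q_m=A_m^{-1}.$$
Call $m$ *good* if
$$A_m\succ0,\qquad H(Q_m)\preceq h+\beta I,\qquad\operatorname{tr}Q_m^2\le n\log n.$$
For large $n$, the index $0$ is good.

**Step 1: One update.** Let $m<n$ be good. Write $\mathbb E_m$ for expectation given $Y_1,\dots,Y_m$, and put $Y=Y_{m+1}$. Since $\|Q_m\|\le\sqrt{n\log n}$, the matrix $A_m'=A_m-\Sigma(P)/n$ is positive definite. Its inverse $Q_m'$ lies between $(1-o(1))Q_m$ and $(1+o(1))Q_m$, uniformly in $m$. In particular, $H(Q_m')\preceq h+2\beta I$.

By (A.2), the event
$$\mathcal E_{m+1}=\{n^{-1}Y^TQ_m'Y\preceq h+3\beta I\}$$
fails with conditional probability at most $C(\log n/n)^{q/2}=o(1/n)$. On this event, (A.3), (B.1) and Lemma A.1 give
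$$0\prec Q_{m+1}\preceq\tilde Q_m:=Q_m'-n^{-1}Q_m'Y(P+\beta I)Y^TQ_m'. \tag{B.2}$$
Convexity of the inverse gives $Q_m\succeq Q_m'-n^{-1}Q_m'\Sigma(P)Q_m'$. Together with $\|Q_m'\|=o(n)$, this yields
$$0\preceq\mathbb E_m\tilde Q_m\preceq Q_m-\frac\beta n(Q_m')^2. \tag{B.3}$$
Put $\Delta_m=\tilde Q_m-\mathbb E_m\tilde Q_m$. We have $\|\tilde Q_m-Q_m'\|_*\le Cn^{-1}\|Q_m'Y\|_F^2$. By (A.1), (A.2) and (B.3),
$$\mathbb E_m\|H(\Delta_m)\|_F^2\le\frac{C\log^2n}{n^2},\qquad\mathbb E_m\operatorname{tr}\tilde Q_m^2\le\operatorname{tr}Q_m^2\,\big(1+C_1n^{-2}\operatorname{tr}Q_m^2\big). \tag{B.4}$$

**Step 2: All indices are good.** Let $\tau$ be the first $m\geq1$ that is not good or for which $\mathcal E_m$ fails. W.h.p., $\mathcal E_m$ holds for every $m\le\tau\wedge n$. By (B.4) and Doob's inequality, w.h.p. the martingale $\sum_{l<m\wedge\tau}H(\Delta_l)$ has norm at most $\beta$ for every $m\le n$.

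On these two events, (B.2) and (B.3) show that for $m\le\tau\wedge n$ we have $A_m\succ0$ and
$$0\preceq H(Q_m)\preceq h+\beta I-\frac\beta n\sum_{l<m}H\big((Q_l')^2\big).$$
This gives the first two requirements of goodness. Taking traces also gives
$$n^{-2}\sum_{l<m}\operatorname{tr}Q_l^2\le C. \tag{B.5}$$

By (B.2) and (B.4), the process
$$\mathbf 1_{\mathcal E_1\cap\dots\cap\mathcal E_m}\ \operatorname{tr}Q_m^2\ \prod_{l<m}\big(1+C_1n^{-2}\operatorname{tr}Q_l^2\big)^{-1},$$
stopped at $\tau$, is a nonnegative supermartingale with initial value $O(n)$. Its maximum is therefore at most $n\sqrt{\log n}$ w.h.p. By (B.5), $\operatorname{tr}Q_m^2\le Cn\sqrt{\log n}$ for $m\le\tau\wedge n$, which gives the third requirement.

Thus $\tau>n$ w.h.p. It remains to note that $A_n=S(\Theta)+tI$, that $A'_{n-1}=S_{-n}(\Theta)+tI$, and that the observations are exchangeable. ∎

### B.2. Proof of Theorem 3.2

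**Step 1: A regularized equation.** Fix $\eta\in(0,1)$. In this step, constants may depend on $\eta$. Put
$$Q=(S(\Theta)+i\eta I)^{-1},\qquad Q_j=(S_{-j}(\Theta)+i\eta I)^{-1},\qquad h_\eta=H(\mathbb EQ),$$
$$k_j=n^{-1}Y_j^TQ_jY_j,\qquad g_j=n^{-1}Y_j^TQY_j.$$
Both resolvents have norm at most $1/\eta$, and their difference has rank at most two. So $\|H(Q)-H(Q_j)\|\le4/(n\eta)$. The Efron–Stein inequality and (A.2) now give $k_1-h_\eta\to0$ in probability.

By (A.3), $(I+k_1\Theta)^{-1}=I-g_1\Theta$. This is bounded in $L^q$, because $\|g_1\|\le\|Y_1\|_F^2/(n\eta)$. Hence $I+h_\eta\Theta$ has a bounded inverse for large $n$, and
$$I-g_1\Theta-(I+h_\eta\Theta)^{-1}\to0\quad\text{in }L^2. \tag{B.6}$$
By exchangeability, (B.6) also holds with $\hat H(Q)=n^{-1}\sum_jg_j$ in place of $g_1$. Put $P_\eta=\Phi(\Theta,h_\eta)$. Then $\Phi(\Theta,k_1)-P_\eta\to0$ in $L^2$.

By (A.3),
$$I-i\eta\,\mathbb EQ=\mathbb E[QY_1\Theta Y_1^T]=\mathbb E[Q_1Y_1\Phi(\Theta,k_1)Y_1^T].$$
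For a unit vector $a$, the vectors $Y_1^Ta$, $Y_1^TQ_1a$ and $Y_1^TQ_1^*a$ are bounded in $L^4$ by (A.2), uniformly in $a$. By Hölder's inequality, replacing $\Phi(\Theta,k_1)$ by $P_\eta$ changes the last expectation by $o(1)$. The same inequality and (A.3) give $\|\mathbb E(Q-Q_1)\|=O(1/n)$. Therefore
$$\mathbb EQ\,\big(\Sigma(P_\eta)+i\eta I\big)=I+o(1). \tag{B.7}$$

On the event $\|Y_1\|_F^2\le2p$, (A.3) gives
$$|a^*(Q-Q_1)a|\le Cn^{-1}\|Y_1^TQ_1^*a\|\,\|Y_1^TQ_1a\|.$$
The complement has probability $O(n^{-q/2})$, and the left side never exceeds $2/\eta$. By the Efron–Stein inequality,
$$\sup_{\|a\|=1}\operatorname{Var}(a^*Qa)\to0. \tag{B.8}$$

**Step 2: Removing the regularization.** Constants in this step do not depend on $\eta$. Define
$$\bar Q=\mathbb E[S(\Theta)^{-1}\mid\mathcal A],\qquad P=\mathbb E[\hat P(\Theta)\mid\mathcal A].$$
Then $P$ is bounded and Hermitian, and $C^{-1}I\preceq\bar Q\preceq\delta^{-1}I$. On $\mathcal A$ we have $\|Q-S(\Theta)^{-1}\|\le\eta/\delta^2$ and $\|\hat H(Q)\|\le C$. Since $\mathbb P(\mathcal A)\ge\delta$, (B.6) and (B.8) give
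$$\|\bar Q-\mathbb EQ\|+\mathbb E\big[\|\hat P(\Theta)-P_\eta\|\ \big|\ \mathcal A\big]\le C\eta+o(1),\qquad\|(I+h_\eta\Theta)^{-1}\|\le C+o(1).$$

Let $n\to\infty$ and then $\eta\to0$. It follows that $\mathbf 1_{\mathcal A}(\hat P(\Theta)-P)\to0$ in probability. By (B.7), $\bar Q\,\Sigma(P)=I+o(1)$, so $\Sigma(P)\succeq(\delta-o(1))I$. Consequently $\|h(P)-h_\eta\|\le C\eta+o(1)$. Hence $(I+h(P)\Theta)^{-1}$ is bounded and $P=\Phi(\Theta,h(P))+o(1)$.

**Step 3: Admissibility.** On $\mathcal A\cap\{S_{-1}(\Theta)\succeq\delta I\}$, put $k=n^{-1}Y_1^TS_{-1}(\Theta)^{-1}Y_1$. The pair $(\Theta,k)$ is admissible by Lemma A.1(1), and $\|k-k_1\|\le\eta\|Y_1\|_F^2/(n\delta^2)$. So there are admissible pairs $(\Theta,k)$ with $k-h(P)\to0$.

The eigenvalues of $I+h(P)\Theta$ are real, and are therefore at least $-o(1)$. By Step 2 they are bounded away from zero, so they are positive. ∎

## Appendix C. Proof of Theorem 4.2

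By Corollary 3.1, $c_0I\preceq S_{-1}(I)\preceq S(I)\preceq CI$ w.h.p.

### C.1. Proof of part 1

Suppose that, along a subsequence, $\hat r_\epsilon(\sigma)<r(\sigma)-\delta$ with probability bounded away from zero. When $\|S(I)\|\le C$, the map $\hat P$ is Lipschitz on the set
$$\{\|\Theta\|\le1/\epsilon,\ S(\Theta)\succeq\epsilon c_0I/2\},$$
with a constant independent of $n$. Replace the minimizer by a nearby point of a fixed finite net. By the pigeonhole principle, some nonrandom bounded sequence $\Theta$ satisfies
$$S(\Theta)\succeq\epsilon c_0I/2,\qquad\|S(I)\|\le C,\qquad\hat P(\Theta)\preceq\sigma+(r(\sigma)-\delta/2)I$$
with probability bounded away from zero.

Theorem 3.2 then gives $P$ with $\Sigma(P)\succ0$ and $P\preceq\sigma+(r(\sigma)-\delta/3)I$. Hence $\Sigma(\sigma)+(r(\sigma)-\delta/3)I\succ0$, which contradicts the definition of $r(\sigma)$. ∎

### C.2. Proof of part 2

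Put
$$s=\max\{r(\sigma),r_c\}+\delta/2,\qquad P_0=sI+\sigma,\qquad Q_0=\Sigma(P_0)^{-1},\qquad h_0=H(Q_0).$$
Then $0\prec Q_0\preceq(2/\delta)I$, and $Q_0-s^{-1}I$ has rank $o(p)$. Since $c(1+r_c^{-2})/2=1$, there is $\theta=\theta(c,\delta)<1$ such that
$$c\max\{1,(1+s^{-2})/2\}\le\theta.$$

**Step 1: A $2\times2$ inequality.** Let $W\succeq0$ and $\operatorname{tr}(W\sigma)=0$. The traceless part of $W$ anticommutes with $\sigma$. Hence $\operatorname{tr}(\sigma W^2)=0$ and $\operatorname{tr}(\sigma W\sigma W)=2\det W$. Using $0\le\det W\le(\operatorname{tr}W)^2/4$, we obtain
$$s^{-2}\operatorname{tr}(P_0WP_0W)=(\operatorname{tr}W)^2+2(s^{-2}-1)\det W\le\frac\theta c(\operatorname{tr}W)^2. \tag{C.1}$$

**Step 2: A feasible point.** By (A.1) and the rank condition, $h_0=s^{-1}H(I)+o(1)$ and $\operatorname{tr}(H(I)\sigma)=o(1)$. Apply (C.1) to the subsequential limits of $H(I)$, which have trace $c$. This gives
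$$\|h_0^{1/2}P_0h_0^{1/2}\|_F^2\le\theta c+o(1).$$
So Theorem 3.1 applies with $P=P_0$ and $t=0$. The norm of $\Theta_0=P_0(I-h_0P_0)^{-1}$ is bounded in terms of $c$ and $\delta$.

Put $\Theta=\Theta_0+2\epsilon I$. W.h.p., $S(\Theta)\succeq\epsilon S(I)$ and $S_{-1}(\Theta)\succeq\epsilon c_0I$. For small $\epsilon$, this $\Theta$ is feasible in Definition 4.1. Theorem 3.2 gives $P$ with $\hat P(\Theta)-P\to0$ in probability. Moreover, with $h=h(P)$, the pair $(\Theta,h)$ is admissible and $P=\Phi(\Theta,h)+o(1)$.

**Step 3: Comparison of $P$ with $P_0$.** Define a positive linear map on Hermitian $2\times2$ matrices by
$$\mathcal L(X)=P_0\,H\big(Q_0\Sigma(X)Q_0\big)\,P_0.$$
We have $h\succ0$ because $\boldsymbol\Sigma\succ0$. Apply $H$ to each block of
$$\begin{pmatrix}Q_0\Sigma(P)Q_0&Q_0\\ Q_0&\Sigma(P)^{-1}\end{pmatrix}\succeq0$$
and take the Schur complement. This gives $h_0h^{-1}h_0\preceq H(Q_0\Sigma(P)Q_0)$. By Lemma A.1(3) with $K=I-h_0P_0$,
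$$P\preceq K^*\Theta K+\mathcal L(P)+o(1).$$
Direct substitution gives $P_0=K^*\Theta_0K+\mathcal L(P_0)$. Subtracting,
$$(\mathrm{id}-\mathcal L)(P-P_0)\preceq2\epsilon K^*K+o(1). \tag{C.2}$$

**Step 4: Stability.** Put $\mathcal T=H\circ\Sigma$. By the rank condition, $\mathcal L(X)=s^{-2}P_0\mathcal T(X)P_0+o(1)\|X\|$ and $\mathcal T(\sigma)=o(1)$. Also,
$$\operatorname{tr}(X'\mathcal T(X))=n^{-1}\operatorname{tr}(\Sigma(X')\Sigma(X)),$$
so $\mathcal T$ is self-adjoint and nonnegative for the trace inner product.

Pass to any subsequential limit of $s,\mathcal T,\mathcal L$, and keep the same notation. Let $\varrho$ be the spectral radius of $\mathcal L$, and suppose $\varrho>0$. By the Perron–Frobenius theorem for cones, $\mathcal L(X)=\varrho X$ for some nonzero $X\succeq0$.

The matrix $W=\mathcal T(X)$ is nonzero and positive semi-definite. It satisfies $\operatorname{tr}(W\sigma)=\operatorname{tr}(X\mathcal T(\sigma))=0$. The Cauchy–Schwarz inequality for the form defined by $\mathcal T$ gives
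$$0<(\operatorname{tr}W)^2\le\operatorname{tr}\mathcal T(I)\,\operatorname{tr}(XW)=c\operatorname{tr}(XW).$$
By (C.1),
$$\varrho\operatorname{tr}(XW)=s^{-2}\operatorname{tr}(P_0WP_0W)\le\theta\operatorname{tr}(XW).$$
Thus $\varrho\le\theta$.

For large $n$, the original map $\mathcal L$ therefore has spectral radius at most $(1+\theta)/2$. Its norm is at most $C(c,\delta)$, and it acts on a four-dimensional space. So $(\mathrm{id}-\mathcal L)^{-1}=\sum_{m\ge0}\mathcal L^m$ is a positive map, with norm at most $C(c,\delta)$ by Cramer's rule. Applying it to (C.2) gives
$$P\preceq P_0+\big(C(c,\delta)\epsilon+o(1)\big)I.$$
Choose $\epsilon_0$ so that $C(c,\delta)\epsilon_0<\delta/4$. Then $\hat r_\epsilon(\sigma)\le s+\delta/2$ w.h.p. ∎

## Appendix D. Proof of Theorem 4.1(2)

Appending independent standard Gaussian coordinates to $x$ and $y$ preserves both Gaussian classes. The case $c\ge2$ therefore follows from the case $c=1$, and we assume $c<2$. The hypothesis then implies
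$$(1-c/2)(1+r_0^2)<1. \tag{D.1}$$

Write $\mu_n\lhd\nu_n$ (contiguity) if $\nu_n(E_n)\to0$ implies $\mu_n(E_n)\to0$. This relation is transitive and is preserved when the same Markov kernel is applied to both sides. It holds whenever the relative entropy $\mathrm{KL}(\mu_n\|\nu_n)$ is bounded.

### D.1. Reduction by invariance, and the prior

Put $N=2n$ and $\mathbf Y=[X_1:X_2]^T\in\mathbb R^{N\times p}$. Write $\mathbf Y=\mathsf Q\mathsf R$, where $\mathsf Q$ has orthonormal columns and $\mathsf R$ is upper triangular with positive diagonal.

The group of such triangular matrices acts on $\mathbf Y$ from the right and preserves both Gaussian classes. It is solvable, hence amenable. By the Hunt–Stein theorem ([16, Theorems 8.5.1 and 6.5.1]; see also [8]), for every test $\varphi_n$ there is an invariant test whose power at each law lies between the infimum and supremum of the power of $\varphi_n$ over the orbit of that law.

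Invariant tests are functions of $\mathsf Q$, which is uniform under $\mathcal G_n(0)$. It thus suffices to find a prior on $\mathcal G_n(r_0)$ under which the law of $\mathsf Q$ is contiguous to the uniform law.

For $1\le j\le p$, put
$$\pi_j=\frac{N(N-p)}{p(N-j)(N-j+1)},\qquad s_j=\sum_{k>j}\pi_k.$$
The $\pi_j$ are increasing and of order $1/n$. Telescoping gives
$$\sum_j\pi_j=1,\qquad(N-j+1)\pi_j+s_j=N/p. \tag{D.2}$$
Let $G\in\mathbb R^{p\times2}$ have independent rows $g_j\sim\mathcal N(0,\pi_jI_2)$. Put $D=G^TG$ and $U=[u_1:u_2]=GD^{-1/2}$.

For $r\in\{0,r_0\}$, let $\mathbb P_r$ be the law under which, given $U$, the pairs are Gaussian with
$$\Sigma_{11}=\Sigma_{22}=I,\qquad\Sigma_{12}=r(u_1u_2^T-u_2u_1^T).$$
Then $\mathbf Y=\Xi U^T+ZU_\perp^T$, where $U_\perp$ completes $U$ to an orthogonal matrix. Here $U$, $Z$ and $\Xi=\mathbf YU$ are independent, $Z$ is standard Gaussian, and only the law of $\Xi$ depends on $r$. Put
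$$\Gamma=\Xi^T\Xi,\qquad\xi=\Xi\Gamma^{-1/2},\qquad a=\mathsf Q^T\xi.$$
Both $\xi$ and $a$ have two orthonormal columns.

Let $V$ be a uniformly random $p$-dimensional subspace of $\mathbb R^N$ containing the columns of $\xi$. The theorem follows from the next two lemmas.

### D.2. The triangular basis carries little information

**Lemma D.1.** Under $\mathbb P_{r_0}$, the law of $\mathsf Q$ is contiguous to that of a uniformly random orthonormal basis of $V$.

*Proof.* **Step 1: Reduction to $r=0$.** The law of $\mathbf Y$ given $\Xi$ does not depend on $r$ and is equivariant under $O(N)$. So the law of $a$ given $\Xi$ depends only on $\Gamma$. Given $(\Xi,a)$, the matrix $\mathsf Q$ is uniform on $\{\mathsf Q:\mathsf Qa=\xi\}$, because the stabilizer of $\Xi$ acts transitively on this set.

If $a$ were uniform and independent of $\Xi$, this description would make $\mathsf Q$ a uniform basis of $V$. It is therefore enough to prove
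$$\operatorname{Law}_r(a,\Gamma)\lhd\operatorname{Unif}\otimes\operatorname{Law}_r(\Gamma)\tag{D.3}$$
for $r=r_0$.

For both values of $r$, the matrix $\Gamma$ is a sum of $n$ i.i.d. symmetric $2\times2$ matrices. These have a fixed absolutely continuous law with mean $2I$ and finite covariance. For such sums the central limit theorem holds in total variation (Prokhorov's theorem; see [4]). The two Gaussian limits are nondegenerate, so the two laws of $\Gamma$ are mutually contiguous. It thus suffices to prove (D.3) for $r=0$.

**Step 2: Two entropy bounds.** Under $\mathbb P_0$, the matrix $\mathsf R$ is independent of $G$. By Bartlett's decomposition its entries are independent, with $\mathsf R_{jj}^2\sim\chi^2_{N-j+1}$ and $\mathsf R_{jk}\sim\mathcal N(0,1)$ for $j<k$.

Let $W=\mathsf RG$ have rows $w_j$, and put $D_j=\sum_{k>j}g_kg_k^T$. Given $(g_k,w_k)_{k>j}$ and $\mathsf R_{jj}$,
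$$w_j\mid g_j\sim\mathcal N(\mathsf R_{jj}g_j,D_j),\qquad w_j\sim\mathcal N(0,A_j),\qquad A_j=\mathsf R_{jj}^2\pi_jI+D_j.$$
We have $\mathbb ED_j=s_jI$ and, by (D.2), $\mathbb EA_j=(N/p)I$. Both matrices are within $O(n^{-1/2})$ of their means in $L^4$, and $A_j^{-1}$ is bounded in $L^2$.

Put $m=\lfloor p/2\rfloor$. For $j\le m$ we have $s_j\ge1/2$. Also $D_j^{-1}$ is bounded in $L^2$, since $D_j$ dominates $\pi_1$ times a Wishart matrix with $p-m$ degrees of freedom. The inequality $x-1-\log x\le(x-1)^2/x$ gives
$$\mathrm{KL}\big(\mathcal N(\mu,A)\,\|\,\mathcal N(\mu',sI)\big)\le\frac{\|\mu-\mu'\|^2}{2s}+\frac12\|A/s-I\|_F^2\,\|sA^{-1}\|.$$
Consequently, uniformly in $j$,
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(0,A_j)\,\|\,\mathcal N(0,(N/p)I)\big)=O(1/n), \tag{D.4}$$
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(\mathsf R_{jj}g_j,D_j)\,\|\,\mathcal N(\sqrt{N-j+1}\,g_j,s_jI)\big)=O(1/n)\qquad(j\le m). \tag{D.5}$$

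Define a second law $\mathbb P'$ for $(G,W)$. The rows with $j>m$ keep their joint law. For $j\le m$, independently of each other and of those rows, take $g_j\sim\mathcal N(0,\pi_jI)$ and $w_j\mid g_j\sim\mathcal N(\sqrt{N-j+1}\,g_j,s_jI)$.

The chain rule in decreasing order of $j$, convexity and (D.5) give $\mathbb P_0\lhd\mathbb P'$ for the pair $(G,W)$. Let $\gamma$ be the law of a $p\times2$ matrix with i.i.d. $\mathcal N(0,N/p)$ entries. In the same way, (D.2) and (D.4) give $\operatorname{Law}'(W)\lhd\gamma$.

**Step 3: Decoupling $D$ from $W$.** Under $\mathbb P'$, condition on $W$ and $(g_k)_{k>m}$. The vectors $g_1,\dots,g_m$ are then independent Gaussians with covariances $\beta_jI$, where $\beta_j=\pi_js_jp/N\ge1/(Cn)$. For $g\sim\mathcal N(\mu,\beta I)$ and real symmetric $T$,
$$|\mathbb Ee^{ig^TTg}|\le\det(I+4\beta^2T^2)^{-1/4}.$$
So the conditional characteristic function of $\tilde D=\sqrt n(D-I)$ has modulus at most $(1+\|T\|_F^2/(Cn))^{-m/4}$. The integral of this function over $T$ is bounded. Hence $\tilde D$ has a uniformly bounded conditional density given $W$.

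The sequence $\tilde D$ is also tight. With $\nu$ a fixed nondegenerate Gaussian law on symmetric matrices, it follows that
$$\operatorname{Law}_0(W,\tilde D)\lhd\operatorname{Law}'(W,\tilde D)\lhd\operatorname{Law}'(W)\otimes\nu\lhd\gamma\otimes\nu.$$
As $\mathbb P_0(D\succ0)=1$, we may condition $\nu$ on $D\succ0$.

Now $\Gamma=D^{-1/2}W^TWD^{-1/2}$ and $a=WD^{-1/2}\Gamma^{-1/2}$. Under the product law, $a$ is uniform and independent of $\Gamma$. Thus $\operatorname{Law}_0(a,\Gamma)\lhd\operatorname{Unif}\otimes\nu_n$ for some probability measures $\nu_n$.

Finally, fix $L>0$. By the Lebesgue decomposition and Markov's inequality, $\nu_n\le L\operatorname{Law}_0(\Gamma)$ on a set of $\operatorname{Law}_0(\Gamma)$-probability at least $1-1/L$. Restricting to this set and then letting $L\to\infty$ proves (D.3). ∎

### D.3. The second moment of the subspace

**Lemma D.2.** Under $\mathbb P_{r_0}$, the law of $V$ is contiguous to the uniform law on $p$-dimensional subspaces of $\mathbb R^N$.

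*Proof.* We use two classical densities [12, Section 3.8]. The $2\times2$ corner $T$ of a Haar matrix in $O(d)$ has density proportional to $\det(I-T^TT)^{(d-5)/2}$. The $2\times2$ corner $K$ of a Haar matrix in $U(n)$ has density proportional to $\det(I-K^*K)^{n-4}$. Both are supported on contractions.

**Step 1: Conditioning.** Identify $\mathbb R^{2n}$ with $\mathbb C^n$ by $(v,w)\mapsto v+iw$. Then $\Xi$ becomes an $n\times2$ matrix with i.i.d. circular complex Gaussian rows, so its law is invariant under $U(n)$.

Let $\zeta$ be the complex form of $\xi$. Its Gram matrix has real part $I$, so
$$\Omega:=\zeta^*\zeta=I+\rho\,\sigma_-$$
for a real $\rho$. The law of large numbers gives $|\rho|\to r_0$ in probability.

Choose $r_1\in(r_0,1)$ that still satisfies (D.1), and condition on $|\rho|\le r_1$. This changes the law by $o(1)$ in total variation. It remains true that $\zeta=E\Omega^{1/2}$, where $E$ is a uniform complex frame independent of $\Omega$.

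**Step 2: A formula for the second moment.** Let $f$ be the density of the conditioned $\xi$ with respect to the uniform law on frames. The likelihood ratio $\ell(V)$ is the average of $f$ over the frames in $V$. Hence its second moment under the uniform law is $\mathbb Ef(e)f(e')$, where $e,e'$ are conditionally independent uniform frames in one uniform subspace.

The pair $(e,e')$ is invariant under $O(N)$, so its law is determined by that of $e^Te'$. This matrix is distributed as a corner of $O(p)$. For two independent uniform frames in $\mathbb R^N$ it is distributed as a corner of $O(N)$. The ratio of the two corner densities is at most $\det(I-T^TT)^{-(N-p)/2}$, since the normalizing integral decreases in $d$. Therefore
$$\mathbb E_{\rm unif}\,\ell^2\le\mathbb E\det(I-T^TT)^{-n(1-c_n/2)}, \tag{D.6}$$
where now $T=\xi^T\xi'$ for two independent copies of the conditioned $\xi$. In complex form,
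$$T=\operatorname{Re}\big(\Omega^{1/2}K\Omega'^{1/2}\big),$$
where $K=E^*E'$ is a corner of $U(n)$, independent of $\Omega$ and $\Omega'$.

**Step 3: Comparison of $T$ with $K$.** For a complex $4\times4$ matrix $A$ with diagonal blocks $A_1,A_2$, define
$$\Lambda(A)=\tfrac12\big(\Omega^{1/2}A_1\Omega'^{1/2}+\bar\Omega^{1/2}A_2\bar\Omega'^{1/2}\big).$$
Then $T=\Lambda(K\oplus\bar K)$. Since $\Omega+\bar\Omega=\Omega'+\bar\Omega'=2I$, the matrix $\Lambda(A)$ is a compression of $A_1\oplus A_2$ by two isometries. Thus $\|\Lambda(A)\|\le\|A\|$.

The adjoint of $\Lambda$ satisfies
$$\|\Lambda^*(X)\|_F^2=\tfrac12\big(\|X\|_F^2+\rho\rho'\operatorname{tr}(X^*\sigma_-X\sigma_-)\big)\le\tfrac12(1+r_1^2)\|X\|_F^2.$$
By Riesz–Thorin interpolation for Schatten norms [22, Chapter 2], $\Lambda$ has norm at most $((1+r_1^2)/2)^{1/(2k)}$ in the Schatten $2k$-norm. Hence
$$\operatorname{tr}(T^TT)^k\le(1+r_1^2)\operatorname{tr}(K^*K)^k\qquad(k\ge1).$$
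Dividing by $k$ and summing gives
$$\det(I-T^TT)\ge\det(I-K^*K)^{1+r_1^2}.$$

By the choice of $r_1$, there is $b>0$ with $(1-c_n/2)(1+r_1^2)\le1-b$ for large $n$. So (D.6) gives
$$\mathbb E_{\rm unif}\,\ell^2\le\frac{\int\det(I-K^*K)^{bn-4}\,dK}{\int\det(I-K^*K)^{n-4}\,dK}\longrightarrow b^{-4},$$
by Laplace's method in eight real dimensions. A bounded second moment implies contiguity. ∎

A uniform basis of a uniform subspace is uniform. Lemmas D.1 and D.2 therefore show that the law of $\mathsf Q$ under $\mathbb P_{r_0}$ is contiguous to the uniform law. This proves Theorem 4.1(2). ∎

## Appendix E. Proof of Theorem 5.1

**Step 1: Balancing the population.** For real $P\succ0$ we have $\Sigma(P)\succeq\lambda_{\min}(\boldsymbol\Sigma)(\operatorname{tr}P)I$. So $\log\det\Sigma(P)$ attains its minimum over $\det P=1$, say at $P=B_0B_0^T$. Replace $Y_j$ by $\Sigma(P)^{-1/2}Y_jB_0$. This preserves the hypotheses and only relabels the matrices $B$ in the conclusion.

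Now (2.1) holds. The first-order condition gives $\operatorname{tr}\Sigma(X)=0$ for every traceless real symmetric $X$, that is, $H(I)=(c_n/2)I$. By Corollary 3.1, $c_0I\preceq S(I)\preceq CI$ w.h.p., and then every $S_B$ is invertible.

**Step 2: The case $B=I$.** Fix $t\in(-1,1)$ and put $\Theta=I+t\sigma_-$. By Theorem 3.2, $\hat P(\Theta)-P\to0$ in probability, where $P\succ0$, both $P$ and $P^{-1}$ are bounded, and
$$P^{-1}=\Theta^{-1}+h(P)+o(1). \tag{E.1}$$
Let $x>0$ be the unique solution of
$$\frac1{1+x(1+t)}+\frac1{1+x(1-t)}=2-c, \tag{E.2}$$
and put $P_0=(\Theta^{-1}+xI)^{-1}$. This is a linear combination of $I$ and $\sigma_-$ with trace $c/x$. The rank condition gives $h(P_0)=xI+o(1)$. Thus $P_0$ also satisfies (E.1).

Let $\mu$ be the least number with $P\preceq\mu P_0$. Then $h(P)\succeq h(P_0)/\mu$, so
$$P^{-1}-P_0^{-1}/\mu\succeq(1-1/\mu)\Theta^{-1}+o(1).$$
The left side is singular, which forces $\mu\le1+o(1)$. Exchanging $P$ and $P_0$ shows that $P-P_0\to0$. Consequently, in probability,
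$$\hat H(S(\Theta)^{-1})=\Theta^{-1}(\Theta-\hat P(\Theta))\Theta^{-1}\longrightarrow x(I+x\Theta)^{-1}. \tag{E.3}$$
At $t=0$ this says $M_I\to(c/2)I$, which proves the assertion about the infimum.

Let $F_n$ be the empirical spectral distribution of $-iR_I$. It is supported on $[-1,1]$. Taking traces in (E.3) and solving (E.2) gives
$$\int\frac{dF_n(\lambda)}{1+t\lambda}\longrightarrow\frac{(2-c)x}{c}=\frac{c-1+\sqrt{1-c(2-c)t^2}}{c(1-t^2)}.$$
These transforms determine a measure on $[-1,1]$, and Stieltjes inversion identifies it as (5.1). Hence $F_n$ converges weakly in probability to (5.1).

**Step 3: Any balancing sequence.** Write $B_n=O_1\operatorname{diag}(d_1,d_2)O_2$, with $O_1,O_2$ orthogonal and $d_1,d_2>0$. Right multiplication of $B$ by an orthogonal matrix conjugates $M_B$ and changes at most the sign of $R_B$, whose spectrum is symmetric. So it suffices to compare $B'=O_1$ with $B''=O_1\operatorname{diag}(d_1,d_2)$. Both are balancing.

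For any $B$, let $E\in\mathbb R^{2n\times p}$ be an orthonormal basis of the row space of the mixed data matrix. Then $R_B$ is orthogonally similar to
$$E^T\begin{pmatrix}0&I_n\\-I_n&0\end{pmatrix}E,$$
and $n(M_B)_{11}$ is the squared Frobenius norm of the upper half of $E$.

By the cosine–sine decomposition, we may choose the basis $E'$ for $B'$ with columns $(\cos\theta_j\,e_j,\sin\theta_j\,f_j)$, where $\theta_j\in[0,\pi/2]$. Here $e_j,f_j$ are unit vectors, and each half of $E'$ has orthogonal columns. A basis $E''$ for $B''$ has the same form, with angles given by $\tan\tilde\theta_j=(d_2/d_1)\tan\theta_j$.

All the angles move in the same direction. Therefore
$$\|E'-E''\|_F^2\le2\sum_j\sin^2(\theta_j-\tilde\theta_j)\le2\sum_j|\cos^2\theta_j-\cos^2\tilde\theta_j|=2n\,\big|(M_{B'}-M_{B''})_{11}\big|.$$
The right side is $o(n)$ in probability. By the Hoffman–Wielandt inequality, the two empirical spectral distributions have the same limit. ∎
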